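# Bounding the Asymmetry between Cause and Effect in Invertible Post-Nonlinear Models with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear (PNL) causal model detects the wrong causal direction by the dependence left between regressor and residual. We determine how strong this dependence can be. Suppose that both nonlinearities are continuous and invertible, that the disturbance is log-concave, and that the transformed cause has a positive density on an interval. We construct an explicit continuous fit in the wrong direction whose residual distributions, at any two values of the regressor, differ by at most 1/2 in total variation. This constant is the best possible for continuous fits. It is attained by a uniform cause with uniform noise, and approached with Gaussian noise. The same fit brings every residual distribution within 0.565 nats of a single Gaussian, and this constant cannot be lowered below 0.418. Both upper bounds come from a general theorem on approximating a regular monotone likelihood ratio family by a transformed location family.

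**Keywords:** causal discovery, post-nonlinear model, sensor distortion, monotone likelihood ratio, total variation

## 1. Introduction

A model used for causal discovery has two tasks: it must fit in the causal direction, and it must fail in the other one. Zhang and Hyvärinen (2010) improved the fit of the additive noise model (Hoyer et al., 2009) by allowing an invertible sensor distortion. They studied the identifiability of the resulting PNL model when all its nonlinearities are invertible. They also proposed to orient a pair of variables by making the residual as independent of the regressor as possible in each direction. Their identifiability statement was corrected and extended by Zhang and Hyvärinen (2009), who listed the reversible models under smoothness and positivity assumptions.

These results say when the wrong direction fails, but not by how much. For additive models, the size of the failure has been studied as the *identifiability gap* (Jakobsen et al., 2022). For the PNL model, one might hope that a suitable cause distribution or noise level makes the wrong direction fail completely, so that the residual reveals which of two values the regressor took.

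We show that this never happens when the nonlinearities are invertible, the disturbance is log-concave, and the transformed cause has a positive density on an interval. For such models we obtain three results.

1. Some continuous reversed fit leaves a residual from which no one can guess between two equally likely values of the regressor with probability above 3/4.
2. The number 3/4 cannot be improved by continuous fits, even for linear models with Gaussian noise.
3. The same fit leaves less than 0.565 nats of mutual information between regressor and residual.

The first two results concern the worst pair of regressor values. The third concerns the criterion that Zhang and Hyvärinen minimize, and we do not claim that its constant is optimal. We also extend it to other disturbances, at the price of a larger constant and a term measuring their distance from log-concavity.

## 2. Causal Model and Measures of Misfit

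We consider two variables generated by

$$x_2=f_{2,2}\big(f_{2,1}(x_1)+e_2\big), \tag{1}$$

with $e_2$ independent of $x_1$. We call the model *invertible* if $f_{2,1}$ and $f_{2,2}$ are continuous and strictly monotone, and $s_1=f_{2,1}(x_1)$ has a density $\pi$ that is positive on an open interval and zero elsewhere. No smoothness of $\pi$ is needed. Conditional distributions are always those given by Bayes' formula, and logarithms are natural.

Now let $x\to y$ be a hypothesized direction. A *fit* consists of a continuous, strictly monotone function $g$ and a continuous function $f$. Let $R_x$ be the conditional distribution of the residual $g(y)-f(x)$ given $x$. The fit is exact when $R_x$ does not depend on $x$. We measure its failure by

$$\delta(g,f)=\sup_{x,x'}\mathrm{TV}(R_x,R_{x'}),\qquad \kappa(g,f)=\inf_{\sigma>0}\,\sup_x\,\mathrm{KL}\big(R_x\,\|\,N(0,\sigma^2)\big),$$

where $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

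The first quantity is the coefficient of Dobrushin (1956) for the channel from regressor to residual. It lies in $[0,1]$, and the guessing probability in Section 1 is $(1+\delta)/2$. The second measures the failure of a PNL model with Gaussian noise. Mutual information is the minimum over $\nu$ of $E\,\mathrm{KL}(R_x\|\nu)$, so

$$I\big(x;\,g(y)-f(x)\big)\le\kappa(g,f). \tag{2}$$

We write $\delta(x\to y)$ and $\kappa(x\to y)$ for the infima over all fits. They do not change if either variable undergoes a continuous invertible distortion.

## 3. Approximate Reversibility

### 3.1 Relation to monotone likelihood ratio families

To study the wrong direction $x_2\to x_1$ of an invertible model, we may take $x=s_1+e_2$ as the regressor and $y=s_1$ as the response. If $e_2$ has density $q$, the conditional density of $y$ is

$$p_x(y)=\frac{\pi(y)\,q(x-y)}{\int\pi(s)\,q(x-s)\,ds}. \tag{3}$$

When $q$ is log-concave, this family has a *monotone likelihood ratio*:

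$$p_x(y')\,p_{x'}(y)\le p_x(y)\,p_{x'}(y')\qquad\text{for }x<x',\ y<y'. \tag{4}$$

Indeed, the two arguments of $q$ have the same sum on both sides, and they are further apart on the left. Property (4) is also called total positivity of order two (Karlin, 1968).

We are thus led to ask how close such a family can be brought to a location family by transforming $y$. The closest earlier work we know is that of Efron (1982), who gave diagnostics and formulas for transforming a one-parameter family into a normal location family. To our knowledge, the idea of reading the derivative of the transformation from the density at the median goes back to that work. We add a guarantee that holds even when no exact transformation exists.

### 3.2 Approximate reversibility of the causal model

Let $F_x$ be the distribution function of $p_x$, and let $S_x=1-F_x$.

**Theorem 1 (Approximation by a location family)** *Let $(p_x)$ be probability densities indexed by an interval. Assume the following.*

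- *They satisfy Eq. 4.*
- *Each $p_x$ is positive on an open interval $I_x$ and zero elsewhere, and $\mathcal Y=\bigcup_x I_x$ is an interval.*
- *$F_x(y)$ is continuous in $x$ for every $y$.*

*Then there is a fit, with $g$ increasing on $\mathcal Y$ and $f$ non-decreasing, such that for all $x,x'$,*

$$\mathrm{TV}(R_x,R_{x'})\le\tfrac12\qquad\text{and}\qquad \mathrm{KL}\big(R_x\,\|\,N(0,L)\big)\le c_0,$$

*where $L=\log 2$ and $c_0=\frac12\log(2\pi L)+(1-L)^2/L-(1-L)=0.5646\ldots$*

The proof is in Section 4.1. The family in Eq. 3 satisfies the second condition because $\pi$ and $q$ are positive on intervals. It satisfies the third by dominated convergence, since a log-concave density is bounded and almost everywhere continuous. Together with Eq. 2, this gives the following proposition.

**Proposition 1 (Limit on the asymmetry of the causal model)** *Suppose that Eq. 1 is invertible and that $e_2$ has a log-concave density. Then a single fit in the direction $x_2\to x_1$ satisfies*

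$$\delta(g,f)\le\tfrac12,\qquad \kappa(g,f)\le c_0,\qquad I\big(x_2;\,g(x_1)-f(x_2)\big)\le c_0 .$$

None of these bounds depends on the cause distribution, the nonlinearities or the noise level.

## 4. Method for Reversal

### 4.1 A two-step construction

We first choose $g$, and then take $f(x)$ to be the conditional median of $g(y)$.

Integrating Eq. 4 over $y$, or over $y'$, gives

$$p_xF_{x'}\le p_{x'}F_x,\qquad p_{x'}S_x\le p_xS_{x'}\qquad(x\le x'). \tag{5}$$

Hence, whatever the order of $x$ and $x'$,

$$p_x\min(F_{x'},S_{x'})\le p_{x'}\max(F_x,S_x). \tag{6}$$

Let $w$ be the essential supremum of the family of functions $p_x/\max(F_x,S_x)$. That is, $w$ is the smallest measurable function dominating each of them almost everywhere. By Eq. 6, for every $x$,

$$\frac{p_x}{\max(F_x,S_x)}\le w\le\frac{p_x}{\min(F_x,S_x)}\qquad\text{a.e. on }I_x .$$

The intervals $I_x$ cover $\mathcal Y$, so $w$ is locally integrable and almost everywhere positive on $\mathcal Y$. Let $g$ be a primitive of $w$, and put $f(x)=g(m_x)$, where $m_x$ is the median of $p_x$. This median is unique. It is non-decreasing in $x$ by Eq. 4, and continuous by the third condition. Thus $(g,f)$ is a fit.

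The residual has density $r_x(t)=p_x(y)/w(y)$ at $t=g(y)-f(x)$. Its distribution function $G_x$ therefore satisfies

$$G_x(0)=\tfrac12,\qquad \min(G_x,1-G_x)\le r_x\le\max(G_x,1-G_x)\quad\text{a.e. on }\mathbb R. \tag{7}$$

For a single log-concave density with value 1/2 at its median, the lower bound in Eq. 7 is a known isoperimetric inequality (Bobkov, 1999). Here one transformation enforces both bounds on a whole family, whose members need not be log-concave. Both claims of Theorem 1 follow from Eq. 7.

**Total variation.** Take two residual densities $r_1,r_2$, with upper tails $T_i(t)=\int_t^\infty r_i$. For $t>0$, Eq. 7 reads $T_i\le r_i\le1-T_i$. At almost every $t>0$ with $r_1\le r_2$,

$$-(T_1T_2)'=r_1T_2+r_2T_1\le r_1T_2+(1-T_2)\,r_1=r_1 .$$

The case $r_2\le r_1$ is symmetric. Hence

$$\int_0^\infty\min(r_1,r_2)\ge T_1(0)\,T_2(0)=\tfrac14 .$$

The negative half-line contributes another 1/4. The total variation distance, which equals $1-\int\min(r_1,r_2)$, is at most 1/2.

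**Divergence from the Gaussian.** Fix $x$ and one of the two half-lines. For $0<s\le1/2$, let $t(s)$ be the distance from the origin to the point beyond which the tail has mass $s$. By Eq. 7,

$$t(s)=\int_s^{1/2}\rho,\qquad \rho_0(s):=\frac1{1-s}\le\rho(s)\le\frac1s ,$$

where $1/\rho(s)$ is the density at that point. The divergence from $N(0,L)$ equals $\frac12\log(2\pi L)$ plus the sum, over the two half-lines, of

$$J(\rho)=\int_0^{1/2}\Big(\frac{t(s)^2}{2L}-\log\rho(s)\Big)ds .$$

We show that $J(\rho)\le J(\rho_0)$. Put $t_0(s)=\log(2-2s)$ and $\ell(s)=\log\frac{1-s}{s}$. Since $t_0\le t\le-\log(2s)$, we have $t^2-t_0^2\le(t-t_0)\,\ell$. Fubini's theorem then gives

$$\int_0^{1/2}(t^2-t_0^2)\le\int_0^{1/2}(\rho-\rho_0)\,H,\qquad H(s)=\int_0^s\ell=-s\log s-(1-s)\log(1-s).$$

Concavity of the logarithm on $[\rho_0,1/s]$ gives

$$\log\rho-\log\rho_0\ge(\rho-\rho_0)\,\frac{s(1-s)\,\ell(s)}{1-2s}.$$

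It remains to compare the two weights. Expanding in $z=1-2s\in(0,1)$,

$$2L\,\frac{s(1-s)\,\ell(s)}{1-2s}-H(s)=\sum_{k\ge1}a_kz^{2k},\qquad a_k=\frac1{2k-1}\Big(\frac1{2k}-\frac{2L}{2k+1}\Big).$$

Here $a_k<0$ for $k\ge2$, and $\sum_k a_k=L-L=0$. The series is therefore at least $z^2\sum_ka_k=0$, which proves $J(\rho)\le J(\rho_0)$.

Taking $\rho=\rho_0$ on both half-lines gives the density $\frac12e^{|t|}$ on $[-L,L]$. Its variance is $2(1-L)^2$ and its entropy is $1-L$, so its divergence from $N(0,L)$ is $c_0$. This completes the proof of Theorem 1. ∎

### 4.2 Practical considerations

The construction needs no optimization. If $p_x(y)$ is positive and jointly continuous, the two bounds on $w$ coincide at the median, and

$$g'(m_x)=2\,p_x(m_x).$$

If the hypothesized direction is itself a PNL model with log-concave noise, this formula recovers the true inverse distortion on the range of the medians, up to an affine map.

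In practice the disturbance may be only roughly log-concave. A different choice of $g$ covers this case. It extends to monotone likelihood ratio families the envelope that Devroye (1984) found for a single log-concave density.

**Proposition 2 (General disturbances)** *Suppose that Eq. 1 is invertible and that $e_2$ has density $p_e$. Let $q$ be any positive log-concave density on $\mathbb R$. Then there are a continuous, strictly monotone $g$ and a monotone, possibly discontinuous, $f$ such that*

$$I\big(x_2;\,g(x_1)-f(x_2)\big)\le\mathrm{KL}(p_e\|q)+\log4 .$$

For a disturbance of finite variance, the wrong direction can thus be fitted to within the negentropy of the disturbance plus two bits.

*Proof.* Define $p_x$ by Eq. 3, using $q$, and let $g$ be a primitive of $w=\sup_xp_x$. This function is measurable because $p_x(y)$ is continuous in $x$, and it is locally integrable by Eq. 6.

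Fix $x$, and put $w_+=\sup_{x'\ge x}p_{x'}$ and $w_-=\sup_{x'\le x}p_{x'}$. By Eq. 4, $w_+/w_-$ is non-decreasing. Let $b_x=\inf\{y\in\mathcal Y:w_+(y)\ge w_-(y)\}$, with $b_x=\sup\mathcal Y$ if this set is empty. Then $b_x$ is non-decreasing in $x$.

To the right of $b_x$ we have $w=w_+$. There, $p_x/w$ is non-increasing by Eq. 4, and $S_x\le p_x/w\le1$ by Eq. 5. The mirror statements hold to the left. If $b_x$ is an endpoint of $\mathcal Y$, this monotonicity bounds $w$ by a multiple of $p_x$ near it. So $f(x)=g(b_x)$ is finite in all cases, as a limit if necessary.

Under $p_x$, the residual density $r_x$ is therefore non-increasing on $t>0$, and it lies between its upper tail $T$ and 1. This gives $T(t)\le e^{-t}$, and $r_x(t)\le T(t-1)\le e^{1-t}$ for $t\ge1$. With the mirror argument we obtain $r_x\le4\nu$, where $\nu(t)=\frac14\min(1,e^{1-|t|})$ is a probability density.

Let $p^*_x$ and $R^*_x$ be the true conditional distributions of $y$ and of the residual. Then

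$$I\le E\,\mathrm{KL}(R_x^*\|\nu)\le E\,\mathrm{KL}(p_x^*\|p_x)+\log4 .$$

By the chain rule, the last expectation is at most the divergence between the joint densities $\pi(y)p_e(x-y)$ and $\pi(y)q(x-y)$. That divergence is $\mathrm{KL}(p_e\|q)$. ∎

## 5. Lower Bounds

Let $x_2=x_1+e_2$, with $x_1$ and $e_2$ uniform on $(0,1)$. For $0<a\le1$, the cause is uniform on $(0,a)$ given $x_2=a$, and uniform on $(1-a,1)$ given $x_2=2-a$.

Let $\xi$ denote a standard exponential variable. For $a\le1/2$, the fit of Section 4.1 turns these two distributions into those of $L-\xi$ and $\xi-L$, which are at distance exactly 1/2. We must show that no other fit does better. The difficulty is that $g$ can make any one such pair agree almost perfectly, so the pair has to be chosen after $g$ and $f$.

**Lemma 1** *For every $\varepsilon\in(0,1/2)$ there is an $\eta\in(0,1/3)$ with the following property. Let $g$ be continuous and strictly monotone on $(0,1)$, and let $b_+,b_-$ be continuous on $[\eta,1/3]$. For $a\in[\eta,1/3]$, define:*

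- *$P_a$, the distribution of $g(U)-b_+(a)$ with $U$ uniform on $(1-a,1)$;*
- *$Q_a$, the distribution of $g(U)-b_-(a)$ with $U$ uniform on $(0,a)$.*

*Then some two of these distributions are at total variation distance greater than $1/2-\varepsilon$.*

*Proof.* We may take $g$ increasing. Suppose that all the distances are at most $1/2-\varepsilon$. Write $\eta=e^{-K}$, where $K$ will be large and depend only on $\varepsilon$. Put $z(v)=g(1-e^{-v})$, so that $P_{e^{-v}}$ is a translate of the distribution of $z(v+\xi)$.

*Step 1: all the distributions have comparable scales.* Call the interval between the quantiles of orders $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$ the *core* of a distribution. A closed interval of mass $1-\varepsilon/2$ under one of our distributions has mass at least $(1+\varepsilon)/2$ under all of them, so it contains every core.

The supremum of the core lengths is thus finite and positive. Rescale $g$ and $b_\pm$ to make it 1. With $A=\log(2/\varepsilon)$, we get

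$$z(v+A)-z(v)\ge1,\qquad z(v+2\varepsilon)-z(v)\le1\qquad(3\le v\le K).$$

The first inequality holds because $[0,A]$ has mass $1-\varepsilon/2$ under $\xi$. The second holds because the core of $\xi$ starts in $(0,1)$ and has length $\log\frac{1+\varepsilon}{1-\varepsilon}\ge2\varepsilon$.

Let $V=z^{-1}$ and $Z=[z(3),z(K)]$. Then $Z$ has length at least $\lfloor(K-3)/A\rfloor$, and

$$2\varepsilon\le V(t+1)-V(t)\le A\qquad\text{whenever }t,\,t+1\in Z. \tag{8}$$

*Step 2: a point where $V$ is almost concave.* Put $D=\lceil1/\varepsilon\rceil$ and $\lambda=\varepsilon/(2D^2)$. Let $c$ be the midpoint of $Z$, and let $m$ maximize $V(t)-\lambda(t-c)^2$ on $Z$. By Eq. 8,

$$\lambda(m-c)^2\le V(m)-V(c)\le A(|m-c|+1).$$

So $|m-c|$ is bounded in terms of $\varepsilon$ alone, and $[m-D,m+D]\subset Z$ for large $K$. Maximality gives

$$V(m-d)+V(m+d)-2V(m)\le2\lambda d^2\le\varepsilon\qquad(0\le d\le D). \tag{9}$$

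For $0\le d\le D$, put $a=e^{-V(m-d)}$, $P^d=P_a$ and $t_+(d)=m-b_+(a)$. The function $t_+$ is continuous, and $P^d$ is carried by $[t_+(d)-d,\infty)$. Its mass to the right of $t_+(d)$ is $\theta=e^{V(m-d)-V(m)}$. By Eq. 9, its mass to the right of $t_+(d)+d$ is at least $e^{-\varepsilon}\theta^2$. Hence

$$P^d\big[t_+(d),\,t_+(d)+d\big]\le\theta-e^{-\varepsilon}\theta^2\le e^{\varepsilon}/4 .$$

For $d=D$, Eq. 8 also gives $P^D[t_+(D),\infty)\le e^{-2\varepsilon D}<1/4$.

The mirror argument gives members $Q^d$ of the second family and a continuous function $t_-$. The distribution $Q^d$ is carried by $(-\infty,t_-(d)+d]$, and

$$Q^d\big[t_-(d)-d,\,t_-(d)\big]\le e^{\varepsilon}/4,\qquad Q^D\big(-\infty,t_-(D)\big]<1/4 .$$

*Step 3: aligning the two points.* We have $t_+(0)<t_-(0)$, since otherwise $P^0$ and $Q^0$ would be mutually singular. We have $t_+(D)>t_-(D)$, since otherwise $(-\infty,t_+(D)]$ would have mass above 3/4 under $P^D$ and below 1/4 under $Q^D$.

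By continuity, $t_+(d)=t_-(d)=t$ for some $d$. For the set $B=[t-d,t]\cup(t+d,\infty)$,

$$P^d(B)-Q^d(B)\ge1-e^{\varepsilon}/2>\tfrac12-\varepsilon .$$

This is a contradiction. ∎

**Theorem 2 (Optimality)**

*(a) If $x_2=x_1+e_2$ with $x_1$ and $e_2$ independent and uniform on $(0,1)$, then*

$$\delta(x_2\to x_1)=\tfrac12,\qquad \kappa(x_2\to x_1)\ge\tfrac12\log(2\pi/e)=0.4189\ldots$$

*(b) For every $\varepsilon>0$ there is a smooth positive density of $x_1$ on $\mathbb R$ such that $x_2=x_1+e_2$, with independent standard Gaussian $e_2$, satisfies $\delta(x_2\to x_1)\ge1/2-\varepsilon$.*

*Proof.* (a) Proposition 1 gives $\delta\le1/2$. Lemma 1, with $b_-(a)=f(a)$ and $b_+(a)=f(2-a)$, gives $\delta\ge1/2$.

For $\kappa$, take any fit and any $\sigma$ for which all the divergences are finite. We may assume that $g$ is increasing and that $\sigma=1$. With $z$ as above, the residual at $x_2=2-e^{-v}$ is a translate of $z(v+\xi)$. It has a density and a finite variance, and its entropy is $1+E\log z'(v+\xi)$. Put

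$$\psi(v)=E[\xi\,z'(v+\xi)]=\int_v^\infty(s-v)\,e^{v-s}z'(s)\,ds\ge0 .$$

We have $\mathrm{Cov}(z(v+\xi),\xi)=\int_v^\infty(s-v)e^{v-s}\,dz(s)\ge\psi(v)$. The variance is therefore at least $\psi^2\ge2\psi-1$. Using $\log z'\le z'-1$, the divergence from $N(0,1)$ is at least

$$\tfrac12\log(2\pi/e)+\psi(v)-E\,z'(v+\xi)=\tfrac12\log(2\pi/e)+\psi'(v).$$

Since $\psi$ is non-negative on $(0,\infty)$, we have $\sup_v\psi'(v)\ge0$, and the bound follows.

(b) We may assume $\varepsilon<1/2$. Take $\eta$ from Lemma 1 for $\varepsilon/3$. Let $x_1=\phi(U)$, with $U$ uniform on $(0,1)$ and

$$\phi(u)=\frac{u^N}{u^N+(1-u)^N}.$$

Given $x_2=-1/\phi(a)$, the density of $U$ is proportional to $\exp\big(-\phi(u)/\phi(a)-\phi(u)^2/2\big)$. This function is bounded by 1. As $N\to\infty$, it tends to 1 for $u<a$ and to 0 for $u>a$, uniformly over $a\in[\eta,1/3]$ and over $u$ at any fixed positive distance from $a$.

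The conditional distribution of $U$ thus tends in total variation to the uniform one on $(0,a)$, uniformly in $a$. By symmetry, given $x_2=1+1/\phi(a)$ it tends to the uniform one on $(1-a,1)$. Fix $N$ so that all these distances are below $\varepsilon/6$.

Next convolve the density of $x_1$ with a narrow Gaussian. This makes it smooth and positive, and changes it arbitrarily little in $L^1$. The values of $x_2$ used above form a compact set, on which the denominator in Eq. 3 is bounded below. We can therefore keep the change in each of the conditional distributions below $\varepsilon/6$.

Given any fit, apply Lemma 1 to $g\circ\phi$, with $b_-(a)=f(-1/\phi(a))$ and $b_+(a)=f(1+1/\phi(a))$. Each $P_a$ and $Q_a$ is within $\varepsilon/3$ of a residual distribution, so $\delta(g,f)\ge1/2-\varepsilon$. ∎

Part (b) shows that adding the smoothness assumptions of Zhang and Hyvärinen (2010) does not lower the constant 1/2. The values of $x_2$ used in its proof lie far in the tails, so it is a statement about the worst-case criterion only.

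Finally, we check that the assumptions matter. Suppose that, along some sequence of regressor values, $g(y)$ has conditional mass tending to 1 on intervals of length tending to 0. Then $\delta(g,f)=1$ for every $f$, because a fixed residual distribution has no atoms. Table 1 applies this observation.

| Change | Example | Where $g(x_1)$ concentrates |
|---|---|---|
| No distortion is fitted | Theorem 2(a), with $g$ the identity | $x_2\to0$ |
| $g$ is fixed by Gaussianization | Theorem 2(a), with $g$ the normal quantile function | $x_2\to0$ |
| $f_{2,1}$ is not invertible | $x_2=x_1^2+e_2$, with $x_1,e_2$ standard Gaussian; any $g$ | $x_2\to-\infty$, where $x_1\to0$ |
| $e_2$ is not log-concave | $x_2=x_1+e_2$, with $x_1$ uniform on $(0,1)$ and $e_2$ uniform on $\bigcup_{j\ge1}(2j,2j+2^{-j})$; any $g$ | $x_2=2j+\frac12$, where $x_1\to\frac12$ |

Table 1: Four situations in which the coefficient $\delta$ of the direction $x_2\to x_1$ equals 1.

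## 6. Conclusion

For invertible PNL models with log-concave noise, we found the largest possible failure of the wrong direction: it is exactly 1/2 in worst-case total variation, over continuous fits. Without the fitted sensor distortion, the failure can be total. The price of the distortion is therefore a fixed ceiling on the asymmetry between cause and effect in this class, which no cause distribution or noise level can lift.

Three questions remain open. The best constant for the Gaussian approximation lies between 0.418 and 0.565. The lower value is the largest negentropy of a log-concave density (Melbourne et al., 2023), and we conjecture that it is the true one. We have not determined the best constant for mutual information. We also do not know whether a discontinuous regression function $f$ can improve on 1/2.
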